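# Extremes of principal component scores of functional data with finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value analysis of functional data relies on sample principal component scores. These mix the score of interest with other components, whose tails may be much heavier. We determine when this matters. Consider iid or weakly dependent functions with finite variance, and a score that belongs to a simple eigenvalue and whose absolute value is regularly varying with tail index greater than two. We show that the Euclidean norm of all $n$ estimation errors is negligible relative to the largest score, with no further assumption on the other components. Conversely, for iid data, maxima of absolute scores are preserved in this generality exactly when the extreme value index lies in $(0,1/2)$. Under a moment of order $p>2$ and joint regular variation of two scores, we give a range of thresholds in which smoothed estimators of their tail indexes and extremal dependence behave as if the scores were observed. For iid data in a second order class, we find the minimax rate for these parameters. It is attained with the ordinary sample scores and can be polynomially slower than the rate for observed scores.

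*AMS 2020 subject classifications:* primary 62G32; secondary 62R10, 62H25.

*Keywords:* Extremal dependence; Functional scores; Minimax rate; Regular variation; Unequal tail indexes.

## 1. Introduction

We begin with a summary of the results, whose exact formulations appear in Section 3. Let $X_1,\dots,X_n$ be mean zero random functions distributed as $X$, either iid or weakly dependent. Let $v_j$ be a functional principal component (FPC) that belongs to a simple eigenvalue, and let $\hat v_j$ be its usual estimator. We ask when the sample scores $\hat\xi_{ij}=\langle X_i,\hat v_j\rangle$ have the same extremes as the unobservable scores $\xi_{ij}=\langle X_i,v_j\rangle$.

Suppose that $\mathrm E\|X\|^2<\infty$ and that $|\xi_{ij}|$ is regularly varying with tail index $\alpha_j>2$. We show that

$$
\sum_{i=1}^n(\hat\xi_{ij}-\xi_{ij})^2=o_P\Big(\max_{i\le n}\xi_{ij}^2\Big), \tag{1}
$$

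whatever the tails of the other scores and however they depend on the $j$th score (Theorem 1). Consistent estimation of tail indexes, and of extremal dependence when it is defined, follows for every intermediate number of upper order statistics (Theorem 3). Among score distributions in a max-domain of attraction, these are the only ones for which finite variance guarantees correct maxima (Theorem 2 and Corollary 1).

If $\mathrm E\|X\|^p<\infty$ for some $p>2$, we obtain a range of thresholds in which estimating the scores does not affect the limit laws of smoothed estimators (Theorem 4). Finally, consider iid data whose two leading scores have extreme value indexes at most $\bar\gamma<1/p$ and satisfy a second order condition with exponent $\rho$. The minimax rate for their tail indexes and quadrant extremal dependence measures is

$$
\max\Big\{n^{-\rho/(1+2\rho)},\ n^{-\rho(1-1/p-\bar\gamma)/(\rho+1/p-\bar\gamma)}\Big\} \tag{2}
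$$

(Theorem 5). The first term is the rate of Hall and Welsh [7] for observed data. The second is the cost of not knowing the FPCs, and no other choice of basis or estimator avoids it.

Throughout, the functions belong to a separable Hilbert space $L^2$ of dimension at least three. The covariance operator and its estimator are

$$
C(x)=\mathrm E[\langle X,x\rangle X],\qquad \widehat C(x)=\frac1n\sum_{i=1}^n\langle X_i,x\rangle X_i .
$$

Their ordered eigenvalues are $\lambda_j$ and $\hat\lambda_j$, with eigenfunctions $v_j$ and $\hat v_j$, and $\xi_j=\langle X,v_j\rangle$. We call $\lambda_j$ *simple* if it is positive and has multiplicity one. Signs of eigenfunctions are not identifiable, so all statements use the convention $\langle\hat v_j,v_j\rangle\ge0$. Background on regular variation, including Potter's bounds, can be found in de Haan and Ferreira [6] and Resnick [13].

Kokoszka and Xiong [11] studied maxima of sample scores in Gaussian and Gumbel-type models. Kim and Kokoszka [8] established consistency of the Hill estimator computed from sample scores. Our starting point is Kim and Kokoszka [9], who estimate the extremal dependence measure (EDM) of two scores. They assume that $X$ is regularly varying in $L^2$ and that the number of upper order statistics grows at least as a power of $n$. They point out that the components need not be tail equivalent in practice, but their theory normalizes all scores by one sequence. Regular variation in $L^2$ also underlies the work of Kokoszka et al. [10] and Clémençon et al. [2].

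Unequal tails are allowed by Virta et al. [16], who treat finite dimensional latent variable models. They require that the estimation error of the unmixing matrix, multiplied by the size of the maximum of the heaviest component, tend to zero.

The difficulty is easy to see. The standard argument bounds $\|\hat v_j-v_j\|$ by a multiple of $\|\widehat C-C\|$. If $X$ is regularly varying with tail index $\beta\in(2,4)$, the latter is of order $n^{2/\beta-1}$, up to slowly varying factors [10]. This bounds the score errors by about $n^{3/\beta-1}$. For $\beta=2.2$ and $\alpha_j=5$, the bound is about $n^{0.36}$, while the largest score is only of order $n^{0.2}$. We use the fact that the error of $\hat v_j$ is controlled by $(\widehat C-C)v_j$ alone, a classical idea of Davis and Kahan [4]. Every summand of $\widehat Cv_j$ contains the factor $\xi_{ij}$, so the accuracy of an FPC adapts to the tail of its own score.

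Section 2 defines the parameters and their estimators, and Section 3 states the results. Section 4 collects lemmas, and Section 5 contains the proofs of the theorems.

## 2. Unequal tail indexes and the EDM

For $t\ge1$, set $b_j(t)=\inf\{x\ge0:\Pr(|\xi_j|>x)\le1/t\}$. If $U$ is uniform on $(0,1)$, then $b_j(1/U)$ has the distribution of $|\xi_j|$. The accuracy of the sample scores will be described by

$$
B_j(n)=\Big\{n\int_0^{1/n}b_j(1/u)^2\,du\Big\}^{1/2}=\Big\{\int_1^\infty b_j(nx)^2x^{-2}\,dx\Big\}^{1/2}, \tag{3}
$$

the root mean square of the upper $1/n$ fraction of this distribution. It is nondecreasing in $n$, and

$$
b_j(n)\le B_j(n)=o(\sqrt n),\qquad n\,\mathrm E[\xi_j^2;\,|\xi_j|>b_j(n)]\le B_j(n)^2 . \tag{4}
$$

If $b_j$ is regularly varying with index $\gamma\in[0,1/2)$, dominated convergence gives $B_j(n)/b_j(n)\to(1-2\gamma)^{-1/2}$. If $\gamma=1/2$, Fatou's lemma gives $B_j(n)/b_j(n)\to\infty$.

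Now fix two scores. We label them 1 and 2, although only Theorem 5 requires them to be the leading two. Suppose that $\Pr(|\xi_j|>x)$ is regularly varying with index $-\alpha_j$, and put $\gamma_j=1/\alpha_j$. Their extremal dependence is defined when

$$
t\Pr\big((\xi_1/b_1(t),\,\xi_2/b_2(t))\in\cdot\,\big)\to\nu,\qquad t\to\infty, \tag{5}
$$

for a measure $\nu$ on $\mathbb R^2\setminus\{\mathbf 0\}$. Convergence refers to integrals of bounded continuous functions that vanish near the origin. We write $\nu(f)=\int f\,d\nu$.

We standardize the tails by the usual power transformation [13]. The image of $\nu$ under $x_j\mapsto\operatorname{sign}(x_j)|x_j|^{\alpha_j}$ is homogeneous of order $-1$. In Euclidean polar coordinates it therefore equals $c\,r^{-2}dr\times\Gamma$ for a probability measure $\Gamma$ on the circle. For each of the four quadrants $Q$, define

$$
\mathrm D^Q=\int_Qa_1a_2\,\Gamma(d\mathbf a). \tag{6}
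$$

These are the quadrant measures of [9] for the standardized scores. Their sum is the signed version of the EDM of Larsson and Resnick [12]. We collect $\gamma_1,\gamma_2$ and the four numbers $\mathrm D^Q$ in a vector $\boldsymbol\tau$.

A sequence $k=k(n)$ is *intermediate* if $k\to\infty$ and $k/n\to0$. Given pairs $\mathbf y_i=(y_{i1},y_{i2})$, let $|y_j|_{(1)}\ge\dots\ge|y_j|_{(n)}$ be the ordered absolute values of the $j$th coordinate, and compute

$$
g_j=\frac1{2k\log2}\sum_{i=1}^k\log\frac{|y_j|_{(i)}}{|y_j|_{(k+i)}},\qquad
\ell_j=\frac1k\sum_{i=k+1}^{2k}\log|y_j|_{(i)} . \tag{7}
$$

The statistic $g_j$ is a smoothed Hill estimator of $\gamma_j$, of the kernel type introduced by Csörgő et al. [3]. For $\vartheta=(g_1,\ell_1,g_2,\ell_2)$, let $\mathbf z_\vartheta(\mathbf y)$ have the coordinates

$$
z_j=\operatorname{sign}(y_j)\,\big(|y_j|e^{-\ell_j}\big)^{1/g_j}. \tag{8}
$$

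Fix a nondecreasing $C^2$ function $w$ that equals 0 on $[0,1]$ and 1 on $[2,\infty)$. With $\mathbf z_i=\mathbf z_\vartheta(\mathbf y_i)$, we estimate $\mathrm D^Q$ by

$$
\frac{\sum_i\psi_Q(\mathbf z_i)}{\sum_i\psi_0(\mathbf z_i)},\qquad
\psi_0(\mathbf z)=w(\|\mathbf z\|),\qquad \psi_Q(\mathbf z)=w(\|\mathbf z\|)\frac{z_1z_2}{\|\mathbf z\|^2}I_{\mathbf z\in Q}. \tag{9}
$$

Undefined expressions are set to zero. Formulas (7) and (9) give an estimator of $\boldsymbol\tau$ that is invariant under rescaling of either coordinate. We denote it by $\tilde{\boldsymbol\tau}_n$ when it is computed from the population scores and by $\hat{\boldsymbol\tau}_n$ when it is computed from the sample scores.

## 3. Extremes of the sample scores

The following is the only condition on the whole function needed for our first order results.

**Assumption 1.** Each $X_i$ is distributed as $X$, with $\mathrm EX=0$ and $\mathrm E\|X\|^2<\infty$. There is a constant $\Lambda$ such that, for all $n$ and all real $h$ with $\mathrm Eh(X)^2<\infty$,

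$$
\operatorname{Var}\sum_{i=1}^nh(X_i)\le\Lambda n\,\mathrm Eh(X)^2 . \tag{10}
$$

Inequality (10) holds for iid functions. It also holds for stationary sequences with summable maximal correlation coefficients, which are surveyed in Bradley [1]. By summing over coordinates, it extends to functions $h$ with values in a separable Hilbert space.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\lambda_j$ is simple.*

(i) *If $\xi_j$ is unbounded, then $\sum_{i=1}^n(\hat\xi_{ij}-\xi_{ij})^2=o_P(B_j(n)^2)$.*

(ii) *If $\mathrm E\|X\|^p<\infty$ for some $p\ge2$, then $\max_{i\le n}|\hat\xi_{ij}-\xi_{ij}|=o_P(n^{1/p-1/2}B_j(n))$.*

If $|\xi_j|$ is regularly varying with $\alpha_j>2$, then $B_j(n)$ is of the order of $b_j(n)$. So is $\max_i|\xi_{ij}|$, by Chebyshev's inequality and (10) applied to the number of exceedances of $xb_j(n)$. This gives (1).

With $p=2$, part (ii) bounds the errors by $o_P(B_j(n))$. This bound cannot be improved for any distribution of the score. Put $M_n=\max_{i\le n}|\xi_{ij}|$ and $\widehat M_n=\max_{i\le n}|\hat\xi_{ij}|$.

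**Theorem 2.** *Let $F$ be any distribution with mean zero and finite positive variance, and let $\varepsilon_n\to0$. There are iid functions satisfying Assumption 1, with values in a two dimensional subspace, such that $\lambda_1$ is simple, $\xi_1$ has distribution $F$, and, for $j=1$,*

$$
\Pr\big(\widehat M_n-M_n>\varepsilon_nB_1(n)\big)>1/16\qquad\text{for infinitely many }n .
$$

Together, the two theorems identify the distributions for which sample scores can always be trusted.

**Corollary 1.** *Let $F$ be as in Theorem 2. Suppose that the maximum of $n$ iid absolute values drawn from $F$, centered by the corresponding quantile $b(n)$ and divided by $a(n)$, converges to an extreme value distribution $G_\gamma$ with index $\gamma$. The convergence*

$$
(\widehat M_n-b(n))/a(n)\Rightarrow G_\gamma
$$

*holds for all iid functions satisfying Assumption 1 with $\lambda_j$ simple and $\xi_j\sim F$ if and only if $0<\gamma<1/2$. If such functions also satisfy $\mathrm E\|X\|^p<\infty$ for some $p>2$, the convergence holds whenever $\gamma>1/p-1/2$.*

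Thus the maximum of a Gaussian score can be distorted by the other components of a function with finite variance, whereas that of a Student score with three degrees of freedom cannot. We now turn to estimation in the range $0<\gamma<1/2$.

**Assumption 2.** For $j=1,2$, the eigenvalue $\lambda_j$ is simple and $\Pr(|\xi_j|>x)$ is regularly varying with index $-\alpha_j$, where $\alpha_j>2$.

**Assumption 3.** Relation (5) holds.

Write $t=n/k$ and $\mathbf x_i=(\xi_{i1}/b_1(t),\xi_{i2}/b_2(t))$, and define $\hat{\mathbf x}_i$ in the same way from the sample scores. The tail empirical measures are $\nu_n=k^{-1}\sum_i\delta_{\mathbf x_i}$ and $\hat\nu_n=k^{-1}\sum_i\delta_{\hat{\mathbf x}_i}$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $1\le k=o(n)$.*

(i) *We have $k^{-1}\sum_{i=1}^n\|\hat{\mathbf x}_i-\mathbf x_i\|^2\xrightarrow{P}0$. Moreover, $\hat\nu_n(f)-\nu_n(f)\xrightarrow{P}0$ for every Lipschitz function $f$ that vanishes near the origin.*

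(ii) *If $k\to\infty$, the ordinary Hill estimator computed from the $|\hat\xi_{ij}|$ is consistent for $\gamma_j$. If Assumption 3 also holds, then $\hat\nu_n\Rightarrow\nu$ and $\hat{\boldsymbol\tau}_n\xrightarrow{P}\boldsymbol\tau$.*

Part (i) and its proof apply to any finite number of scores. For $k=1$, it shows that the extremal point processes of the sample and population scores have the same weak limits, including any clustering in time. For tail equivalent scores, $\hat\nu_n\Rightarrow\nu$ also gives consistency of the unsmoothed estimator of [9] for every intermediate $k$, by the continuous mapping argument used there.

Rates of convergence require a second order condition. It concerns only the two scores under study.

**Assumption 4.** There are $\rho>0$, $A\ge1$ and $c_1,c_2\in[1/A,A]$ such that, for all $t\ge1$,

$$
\big|t\Pr(|\xi_j|>c_jt^{\gamma_j})-1\big|\le At^{-\rho},\qquad j=1,2, \tag{11}
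$$

$$
\Big|t\,\mathrm Ef\Big(\frac{\xi_1}{c_1t^{\gamma_1}},\frac{\xi_2}{c_2t^{\gamma_2}}\Big)-\nu(f)\Big|\le At^{-\rho}. \tag{12}
$$

Here $f$ ranges over the 1-Lipschitz functions with $|f|\le1$ that vanish on $\{\|\mathbf x\|\le1/2\}$.

For $p>2$, define

$$
\sigma=\frac12-\frac1p,\qquad \theta^*(p,\gamma)=\frac{2\sigma}{\sigma+\gamma}. \tag{13}
$$

**Theorem 4.** *Suppose that Assumptions 1–3 hold and that $\mathrm E\|X\|^p<\infty$ for some $p>2$. Let $k$ be intermediate, with $k=O(n^\theta)$ for some $\theta<\theta^*(p,\max\{\gamma_1,\gamma_2\})$. Then*

$$
\sqrt k\,(\hat{\boldsymbol\tau}_n-\tilde{\boldsymbol\tau}_n)\xrightarrow{P}0 .
$$

*If, in addition, the functions are iid, Assumption 4 holds and $\sqrt k\,(k/n)^\rho\to0$, then $\sqrt k\,(\hat{\boldsymbol\tau}_n-\boldsymbol\tau)$ converges to a centered, possibly singular, normal distribution.*

If $\max_j\gamma_j+1/p<1/2$, then $\theta^*>1$ and every intermediate $k$ is allowed. Theorem 4 concerns the smoothed estimators of Section 2. We do not claim the same range for estimators with a hard threshold.

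For the last result, fix $p>2$, $\rho>0$ and $0<\underline\gamma<\bar\gamma<1/p$. Let $\mathcal P$ be the class of mean zero distributions on $L^2$ such that

- $\mathrm E\|X\|^p\le A$, $\lambda_1-\lambda_2\ge1/A$ and $\lambda_2-\lambda_3\ge1/A$;
- the two leading scores satisfy Assumptions 2–4, with constants $\rho$ and $A$ and with $\gamma_1,\gamma_2\in[\underline\gamma,\bar\gamma]$.

Set

$$
\omega=\min\Big\{\frac1{1+2\rho},\ \frac{1-1/p-\bar\gamma}{\rho+1/p-\bar\gamma}\Big\}, \tag{14}
$$

so that $n^{-\rho\omega}$ is the rate (2).

**Theorem 5.** *Suppose that the functions are iid and that $A$ is sufficiently large, depending on $p,\rho,\underline\gamma,\bar\gamma$.*

(i) *With $k=\lceil n^{1-\omega}\rceil$,*

$$
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(\|\hat{\boldsymbol\tau}_n-\boldsymbol\tau\|>Kn^{-\rho\omega}\big)=0 .
$$

(ii) *Let $\tau$ be either $\gamma_1$ or $\mathrm D^{(+,+)}$. There is $c>0$ such that*

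$$
\liminf_{n\to\infty}\inf_{T_n}\sup_{P\in\mathcal P}P\big(|T_n-\tau|>cn^{-\rho\omega}\big)>0,
$$

*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

With observed scores, the rate over $\mathcal P$ is $n^{-\rho/(1+2\rho)}$. A short calculation shows that (2) equals this rate if and only if $2\rho/(1+2\rho)\le\theta^*(p,\bar\gamma)$. Hence the exponent $\theta^*$ in Theorem 4 marks a uniform barrier for all estimators. For example, if $p=5/2$, $\bar\gamma=1/3$ and $\rho=1$, the optimal rate is $n^{-1/3}$ with observed scores and $n^{-1/4}$ with observed functions. The optimal $k$ depends on the class, and we do not study its adaptive choice.

## 4. Preliminary results

The letter $K$ denotes constants that may change from line to line. In the first two lemmas, $\lambda_j$ is simple and we omit the index $j$. Let $\Pi$ be the orthogonal projection onto $v^\perp$, let $d>0$ be the distance from $\lambda$ to the spectrum of $C$ on $v^\perp$, and put

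$$
W_n=\Pi\widehat Cv=\frac1n\sum_{i=1}^n\xi_i\,\Pi X_i .
$$

The summands have mean $\Pi Cv=0$. The first lemma is a form of the residual bound of [4].

**Lemma 1.** *If $\|\widehat C-C\|\le d/4$, then $\|\hat v-v\|\le3\|W_n\|/d$.*

**Proof.** Write $\hat v=av+u$, where $u\perp v$ and $0\le a\le1$. Applying $\Pi$ to $\widehat C\hat v=\hat\lambda\hat v$ gives $(\hat\lambda-\Pi\widehat C)u=aW_n$. We have $\|(\lambda-C)u\|\ge d\|u\|$, and $|\hat\lambda-\lambda|\le d/4$ by Weyl's inequality. Hence $d\|u\|/2\le\|W_n\|$. Finally, $\|\hat v-v\|^2=2(1-a)\le2(1-a^2)=2\|u\|^2$. □

**Lemma 2.** *Under Assumption 1, the following bounds hold for both $\sqrt n\,\|W_n\|$ and $\sqrt n\,\|\hat v-v\|$.*

(i) *They are $O_P(B(n))$, and $o_P(B(n))$ if $\xi$ is unbounded.*

(ii) *Let $\mathrm E\|X\|^p<\infty$ with $p>2$, and let $\kappa\in(0,1/2)$, $\kappa\ne\sigma$. Suppose that $t=n/k\ge1$ and $\bar b=\bar b_n>0$ satisfy $b(xt)\le K_0x^\kappa\bar b$ for all $x\ge1$. Then they are $O_P\big(\bar b\,(1+k^\kappa n^{-\sigma})\big)$. This holds uniformly over models in which $\Lambda$, $K_0$, $1/d$ and $\mathrm E\|X\|^p$ are bounded.*

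**Proof.** Truncation at $\|X\|=m$ and (10), in the Hilbert–Schmidt norm, give

$$
\mathrm E\|\widehat C-C\|\le m^2\sqrt{\Lambda/n}+2\,\mathrm E[\|X\|^2;\,\|X\|>m].
$$

Thus $\|\widehat C-C\|\xrightarrow{P}0$, uniformly in case (ii). By Lemma 1, it suffices to bound $W_n$.

Split each summand according to whether $|\xi_i|\le b(n)$, and center the two parts separately. Apply (10) to the first part. For the second, use the triangle inequality, the Cauchy–Schwarz inequality and (4). The result is

$$
\sqrt n\,\mathrm E\|W_n\|\le\big\{\Lambda\,\mathrm E[\xi^2\|X\|^2;\,|\xi|\le b(n)]\big\}^{1/2}
+2B(n)\big\{\mathrm E[\|X\|^2;\,|\xi|>b(n)]\big\}^{1/2}. \tag{15}
$$

The second term is $o(B(n))$. The first is $O(b(n))$, and it is $o(b(n))$ by dominated convergence if $b(n)\to\infty$. This proves (i).

In case (ii), formula (3) gives $B(n)\le K\bar bk^\kappa$. By Hölder's inequality, the second term in (15) is at most $K\bar bk^\kappa n^{-\sigma}$. The first term is at most $K$ times the $L^{1/\sigma}$ norm of $\min\{|\xi|,b(n)\}$. This variable is distributed as

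$$
b(\min\{1/U,n\})\le K_0\bar b\,\big(1+t^{-\kappa}\min\{1/U,n\}^\kappa\big).
$$

The $L^{1/\sigma}$ norm of $\min\{1/U,n\}^\kappa$ is bounded if $\kappa<\sigma$, and is $O(n^{\kappa-\sigma})$ if $\kappa>\sigma$. Since $t^{-\kappa}n^\kappa=k^\kappa$, the claim follows. □

In the rest of this section, $\mathbf x_i$ and $\hat{\mathbf x}_i$ are normalized by $\bar b_j=b_j(t)$. When Assumption 4 is used, we take the equivalent normalization $\bar b_j=c_jt^{\gamma_j}$ instead. This does not affect $\tilde{\boldsymbol\tau}_n$ or $\hat{\boldsymbol\tau}_n$. For a fixed $p\ge2$, put

$$
\eta_n=\Big(\frac1k\sum_{i=1}^n\|\hat{\mathbf x}_i-\mathbf x_i\|^p\Big)^{1/p}.
$$

Under Assumption 2, Potter's bounds show that, for each $y_0>0$ and all large $t$,

$$
t\Pr(|\xi_j|>y\bar b_j)\le Ky^{-2},\qquad y\ge y_0 . \tag{16}
$$

By (11), this holds uniformly over $\mathcal P$.

**Lemma 3.** *Let $N_n=\nu_n(\|\mathbf x\|>a/2)$, where $a>0$. Every 1-Lipschitz function $f$ that vanishes on $\{\|\mathbf x\|\le a\}$ satisfies*

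$$
|\hat\nu_n(f)-\nu_n(f)|\le\eta_n\big\{N_n+(2\eta_n/a)^p\big\}^{1-1/p}.
$$

*If (16) holds and $\eta_n\xrightarrow{P}0$, the right-hand side is $O_P(\eta_n)$.*

**Proof.** If $f(\hat{\mathbf x}_i)\ne f(\mathbf x_i)$, then $\|\mathbf x_i\|>a/2$ or $\|\hat{\mathbf x}_i-\mathbf x_i\|>a/2$. There are at most $k\{N_n+(2\eta_n/a)^p\}$ such indexes. Apply Hölder's inequality to the sum over them. Under (16), $\mathrm EN_n=O(1)$. □

Let $\tilde\vartheta$ and $\hat\vartheta$ be the statistics (7) computed from the $\mathbf x_i$ and the $\hat{\mathbf x}_i$, respectively. Let $\vartheta_0$ have the coordinates $g_j=\gamma_j$ and $\ell_j=\gamma_j(1-2\log2)$.

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold, that $k$ is intermediate, and that $\eta_n\xrightarrow{P}0$.*

(i) *We have $\tilde\vartheta\xrightarrow{P}\vartheta_0$ and $\hat\vartheta-\tilde\vartheta=O_P(\eta_n)$. The Hill estimator computed from the sample scores is consistent.*

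(ii) *Under (11), $\tilde\vartheta-\vartheta_0=O_P(k^{-1/2}+t^{-\rho})$. If also $\sqrt k\,t^{-\rho}\to0$, then, up to $o_P(k^{-1/2})$, the vector $\tilde\vartheta-\vartheta_0$ is a fixed linear transformation of the variables*

$$
\nu_n(h_{jr})-\mathrm E\nu_n(h_{jr}),\qquad h_{jr}(\mathbf x)=(\log|x_j|+\gamma_j\log r)_+,\qquad j,r\in\{1,2\}.
$$

**Proof.** Fix $j$, write $\gamma=\gamma_j$, and set

$$
T(u)=\nu_n(|x_j|>e^u),\qquad \Delta=\int_{-1}^\infty|T(u)-e^{-u/\gamma}|\,du .
$$

For $u\ge-1$, relations (10) and (16) give $\mathrm ET(u)\le Ke^{-2u}$ and $\operatorname{Var}T(u)\le Ke^{-2u}/k$. Since $\mathrm ET(u)\to e^{-u/\gamma}$, dominated convergence yields $\mathrm E\Delta\to0$. Under (11), we have more precisely

$$
\mathrm E|T(u)-e^{-u/\gamma}|\le Ke^{-u}(k^{-1/2}+t^{-\rho}),\qquad u\ge-1 . \tag{17}
$$

For $r\in\{1,2\}$, put $L_r=k^{-1}\sum_{i\le rk}\log|x_j|_{(i)}$. Then $g_j=(2L_1-L_2)/(2\log2)$ and $\ell_j=L_2-L_1$. We use the variational formula for a sum of largest values, familiar from Rockafellar and Uryasev [14]:

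$$
L_r=\min_yH_n(y),\qquad H_n(y)=ry+\nu_n\big((\log|x_j|-y)_+\big)=ry+\int_y^\infty T(u)\,du .
$$

The function $H_n$ is convex, and its minimizers form the interval $[\log|x_j|_{(rk+1)},\log|x_j|_{(rk)}]$. On $[-1,\infty)$, it is within $\Delta$ of $H(y)=ry+\gamma e^{-y/\gamma}$. The function $H$ is strictly convex, with minimizer $y_r=-\gamma\log r>-1/2$ and minimum $r\gamma(1-\log r)$. Therefore the minimizers of $H_n$ converge in probability to $y_r$, and $|L_r-H(y_r)|\le\Delta$ with probability tending to one. This proves the convergence of $\tilde\vartheta$ and its rate.

Define $\widehat H_n$ and $\widehat L_r$ from the $\hat{\mathbf x}_i$. For $y\ge-1$, the function $(\log|x_j|-y)_+$ is $e$-Lipschitz and vanishes when $\|\mathbf x\|\le1/e$. Lemma 3 gives $\sup_{y\ge-1}|\widehat H_n(y)-H_n(y)|=O_P(\eta_n)$. Hence the minimizers of $\widehat H_n$ also converge to $y_r$, and $\widehat L_r-L_r=O_P(\eta_n)$. The Hill estimator equals $\widehat L_1-\log|\hat x_j|_{(k+1)}$, so it converges to $\gamma-y_1=\gamma$.

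For the last claim, let $y_n^*$ minimize $H_n$ and put $R_n=H_n-H$. Then

$$
R_n(y_n^*)\le L_r-H(y_r)\le R_n(y_r).
$$

If $\sqrt k\,t^{-\rho}\to0$, then (17) bounds the expectation of $\sup_{|y-y_r|\le\varepsilon}|R_n(y)-R_n(y_r)|$ by $K\varepsilon k^{-1/2}$ for small $\varepsilon$. Thus $L_r-H(y_r)=R_n(y_r)+o_P(k^{-1/2})$. Finally, $R_n(y_r)=\nu_n(h_{jr})-\mathrm E\nu_n(h_{jr})+O(t^{-\rho})$ by (11). □

**Lemma 5.** *Suppose that the conditions of Lemma 4 and Assumption 3 hold.*

(i) *We have $\tilde{\boldsymbol\tau}_n\xrightarrow{P}\boldsymbol\tau$ and $\hat{\boldsymbol\tau}_n-\tilde{\boldsymbol\tau}_n=O_P(\eta_n)$.*

(ii) *Under Assumption 4, $\tilde{\boldsymbol\tau}_n-\boldsymbol\tau=O_P(k^{-1/2}+t^{-\rho})$. If also the functions are iid and $\sqrt k\,t^{-\rho}\to0$, then $\sqrt k\,(\tilde{\boldsymbol\tau}_n-\boldsymbol\tau)$ has a centered normal limit.*

*For iid functions, both $O_P$ bounds are uniform over $\mathcal P$ if $\eta_n\xrightarrow{P}0$ uniformly.*

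**Proof.** Let $\psi$ be one of the five functions in (9), and put $f_\vartheta=\psi\circ\mathbf z_\vartheta$. At $\vartheta_0$, we have $|z_j|=(4/e)|x_j|^{\alpha_j}$. The polar factorization in Section 2 gives

$$
\mathrm D^Q=\frac{\nu(\psi_Q\circ\mathbf z_{\vartheta_0})}{\nu(\psi_0\circ\mathbf z_{\vartheta_0})}.
$$

The denominator is at least $\nu\big((4/e)|x_1|^{\alpha_1}>2\big)=2/e$. It is therefore enough to study $\nu_n(f_{\tilde\vartheta})$ and $\hat\nu_n(f_{\hat\vartheta})$.

For $\vartheta$ in a small neighborhood of $\vartheta_0$, the following hold.

(a) The function $f_\vartheta$ is bounded, is uniformly Lipschitz in $\mathbf x$, and vanishes on $\{\|\mathbf x\|\le1/2\}$.

(b) Its first and second derivatives in $\vartheta$ are bounded by $G(\mathbf x)=K(1+\log_+\|\mathbf x\|)^2I_{\|\mathbf x\|>1/2}$.

Indeed, $\|\mathbf z_{\vartheta_0}(\mathbf x)\|\le1/e$ when $\|\mathbf x\|\le1/2$, because $\alpha_j>2$. The function $\psi$ is continuous, and on each quadrant its derivatives of order $m\le2$ are bounded by $K\|\mathbf z\|^{-m}I_{\|\mathbf z\|\ge1}$. Since $|\partial z_j/\partial x_j|\le K|z_j|^{1-g_j}$ and $0<g_j<1$, we obtain (a). Changing $\vartheta$ preserves the quadrant, and each derivative of $z_j$ of order $m$ in $\vartheta$ is $z_j$ times a polynomial in $\log|z_j|$ of degree at most $m$. This gives (b).

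By (16), $\nu_n(G)=O_P(1)$. Lemma 3 is uniform in $f$, so together with Lemma 4 it yields

$$
\hat\nu_n(f_{\hat\vartheta})-\nu_n(f_{\tilde\vartheta})
=(\hat\nu_n-\nu_n)(f_{\hat\vartheta})+\nu_n(f_{\hat\vartheta}-f_{\tilde\vartheta})=O_P(\eta_n).
$$

By Taylor's formula,

$$
\nu_n(f_{\tilde\vartheta})=\nu_n(f_{\vartheta_0})+\nu_n(\partial_\vartheta f_{\vartheta_0})(\tilde\vartheta-\vartheta_0)+O_P(\|\tilde\vartheta-\vartheta_0\|^2). \tag{18}
$$

Let $h$ be continuous, vanish near the origin, and grow at most as a power of $\log\|\mathbf x\|$. Then (5), (10) and (16) give $\mathrm E\nu_n(h)\to\nu(h)$ and $\operatorname{Var}\nu_n(h)=O(1/k)$. This applies to $f_{\vartheta_0}$ and $\partial_\vartheta f_{\vartheta_0}$, and proves (i). Under Assumption 4, the bias of $\nu_n(f_{\vartheta_0})$ is $O(t^{-\rho})$, which proves the rate in (ii).

If $\sqrt k\,t^{-\rho}\to0$, then (18), Lemma 4(ii) and linearization of the ratios give

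$$
\tilde{\boldsymbol\tau}_n-\boldsymbol\tau=\nu_n(\mathbf h)-\mathrm E\nu_n(\mathbf h)+o_P(k^{-1/2})
$$

for a fixed vector $\mathbf h$ of such functions. For iid data, the covariance matrix of $\sqrt k\,\nu_n(\mathbf h)$ tends to $\nu(\mathbf h\mathbf h^\top)$. The sum of the third absolute moments is $O(k^{-1/2})$, so Lyapunov's theorem applies.

Over $\mathcal P$, the indexes $\gamma_j$ range over a compact interval. All constants and neighborhoods used for the rates, here and in Lemma 4, can thus be chosen to depend only on $A,\rho,\underline\gamma,\bar\gamma$ and $w$. □

## 5. Proofs of the results of Section 3

**Proof of Theorem 1.** We have $|\hat\xi_{ij}-\xi_{ij}|\le\|X_i\|\,\|\hat v_j-v_j\|$ and $\sum_i\|X_i\|^2=O_P(n)$. If $\mathrm E\|X\|^p<\infty$, the union bound gives $\max_i\|X_i\|=o_P(n^{1/p})$. Both parts now follow from Lemma 2(i). □

**Proof of Theorem 2.** We use a Baire category argument. By scaling, assume that $F$ has variance one. Realize $\xi\sim F$ together with a uniform variable $U$ so that $|\xi|=b(1/U)$, and put $S=\operatorname{sign}(\xi)$. On this probability space, let

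$$
\mathcal Z=\{Z:\ \mathrm EZ=\mathrm E\xi Z=0,\ \|Z\|_2<1/2\},\qquad \|Z\|_2^2=\mathrm EZ^2 .
$$

This is an open ball of a Hilbert space, hence a Baire space. For orthonormal $e_1,e_2\in L^2$ and $Z\in\mathcal Z$, the function $X=\xi e_1+Ze_2$ has a simple first eigenvalue and first score $\xi$.

Let $\mathcal O_N$ be the set of $Z\in\mathcal Z$ such that, for some $n\ge N$,

$$
\Pr\big(\hat\lambda_1>\hat\lambda_2,\ \widehat M_n-M_n>\varepsilon_nB(n)\big)>1/16 .
$$

The event is an open set of samples, so $\mathcal O_N$ is open by the portmanteau theorem. It suffices to show that $\mathcal O_N$ is dense. Then $\bigcap_N\mathcal O_N$ is nonempty, and any of its elements proves the theorem.

*Step 1: a small perturbation.* Fix $Z\in\mathcal Z$ and any $\delta>0$ with $\|Z\|_2+2\delta<1/2$. Define

$$
G_n=\frac{\sqrt n}{B(n)}\,\xi I_{U\le1/n}-\frac{\sqrt n}2\,SI_{1/n<U\le2/n},\qquad
\beta_n=\mathrm E\xi G_n,\qquad \zeta_n=G_n-\mathrm EG_n-\beta_n\xi .
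$$

For large $n$, direct calculation from (3) and (4) gives

$$
\mathrm EG_n^2=5/4,\qquad |\mathrm EG_n|\le2/\sqrt n,\qquad B(n)/2\le\sqrt n\,\beta_n\le B(n).
$$

The variable $\zeta_n$ is the projection of $G_n$ onto $\{1,\xi\}^\perp$, so $\|\zeta_n\|_2\le2$ and $Z+\delta\zeta_n\in\mathcal Z$. We will show that $Z+\delta\zeta_n\in\mathcal O_N$ for large $n$, using the sample size $n$.

*Step 2: a favorable event.* Let $E_n$ be the event that exactly one $U_i$ is at most $2/n$, and that this $U_i$ exceeds $1/n$. Then $\Pr(E_n)\to e^{-2}$. With $T_n=n^{-1/2}\sum_i\xi_iZ_i$, put $A_n=E_n\cap\{T_n\le\delta B(n)/4\}$. We claim that

$$
\liminf_n\Pr(A_n)\ge e^{-2}/2>1/16 . \tag{19}
$$

If $\xi$ is unbounded, then $T_n=o_P(B(n))$ by Lemma 2(i), and (19) follows.

If $\xi$ is bounded, then $T_n$ has a centered, possibly degenerate, normal limit. Form $T_n'$ by replacing every observation with $U_i\le2/n$ by an independent draw conditioned on $U>2/n$. Then $T_n'$ is independent of $E_n$. By the Cauchy–Schwarz inequality,

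$$
\mathrm E|T_n-T_n'|\le\sqrt n\,\mathrm E[|\xi Z|;\,U\le2/n]+O(n^{-1/2})\to0 .
$$

Since $B(n)\ge1$, this proves (19) in the bounded case.

*Step 3: the sample score.* Let $\hat c_{ab}$ be the entries of $\widehat C$ for the sample from $\xi e_1+(Z+\delta\zeta_n)e_2$. The following statements hold on $A_n$, outside events whose probabilities tend to zero. Mark the observation with $U_i\le2/n$ by $*$, so that $|\xi_*|=M_n\le b(n)$.

We have $\hat c_{11}=1+o_P(1)$ and $\sqrt{\hat c_{22}}\le\|Z\|_2+\delta/2+o_P(1)$. Hence $1/2\le\hat c_{11}-\hat c_{22}\le2$. Writing $\bar\xi$ for the sample mean, we also have

$$
\sqrt n\,\hat c_{12}=T_n-\delta\big(|\xi_*|/2+\sqrt n\,\bar\xi\,\mathrm EG_n+\sqrt n\,\beta_n\hat c_{11}\big).
$$

This is $O_P(B(n))=o_P(\sqrt n)$, and it is at most $-\delta B(n)/5$. The leading eigenvector is $\cos\varphi\,e_1+\sin\varphi\,e_2$, where $|\varphi|<\pi/4$ and $\tan2\varphi=2\hat c_{12}/(\hat c_{11}-\hat c_{22})$. It follows that $\varphi=o_P(1)$ and $\sin\varphi\le-\delta B(n)/(11\sqrt n)$.

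Since $\max_i|Z_i|=o_P(\sqrt n)$, the second coordinate of $X_*$ is $-S_*\delta\sqrt n/2+o_P(\sqrt n)$. Consequently,

$$
\widehat M_n\ge S_*\hat\xi_*\ge M_n\cos\varphi+\delta^2B(n)/33\ge M_n+\delta^2B(n)/40 .
$$

As $\varepsilon_n\to0$, relation (19) shows that $Z+\delta\zeta_n\in\mathcal O_N$ for large $n$. Since $\delta$ can be arbitrarily small, $\mathcal O_N$ is dense. □

**Proof of Corollary 1.** Finite variance implies $\gamma\le1/2$. By Section 1.2 of [6], the function $b$ is regularly varying with index $\gamma_+=\max\{\gamma,0\}$, the scale $a$ is regularly varying with index $\gamma$, and $a(n)/b(n)\to\gamma_+$ in the standard normalization.

If $0<\gamma<1/2$, then $B(n)=O(a(n))$. Theorem 1(ii) with $p=2$ gives $\widehat M_n-M_n=o_P(a(n))$.

If $\gamma\le0$ or $\gamma=1/2$, then $a(n)=o(B(n))$. Apply Theorem 2 with $\varepsilon_n=\{a(n)/B(n)\}^{1/2}$. The sequence $(\widehat M_n-M_n)/a(n)$ is then not tight, so neither is $(\widehat M_n-b(n))/a(n)$.

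Finally, a moment of order $p>2$ implies $\gamma<1/2$. The sequence $n^{1/p-1/2}B(n)/a(n)$ is then regularly varying with index $1/p-1/2+\gamma_+-\gamma$. This index is negative if $\gamma>1/p-1/2$, so Theorem 1(ii) gives the last claim. □

**Proof of Theorem 3.** Since $\gamma_j<1/2$, we have $B_j(n)=O(b_j(n))$. Potter's bounds give $b_j(n)\le2\sqrt k\,b_j(n/k)$ for large $n$. By Theorem 1(i),

$$
\frac1k\sum_{i=1}^n\frac{(\hat\xi_{ij}-\xi_{ij})^2}{b_j(n/k)^2}=o_P\Big(\frac{b_j(n)^2}{k\,b_j(n/k)^2}\Big)=o_P(1).
$$

Thus $\eta_n\xrightarrow{P}0$ with $p=2$, and Lemma 3 proves (i). If $k\to\infty$ and Assumption 3 holds, then $\nu_n\Rightarrow\nu$ by (5) and (10), so $\hat\nu_n\Rightarrow\nu$ by (i). The remaining claims follow from Lemmas 4(i) and 5(i). □

**Proof of Theorem 4.** Whenever Lemma 2(ii) applies to both scores with exponent $\kappa$,

$$
\begin{aligned}
\eta_n&\le\sum_{j=1}^2\frac{\|\hat v_j-v_j\|}{\bar b_j}\Big(\frac1k\sum_{i=1}^n\|X_i\|^p\Big)^{1/p}\\
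&=O_P\big(n^{-1/2}t^{1/p}(1+k^\kappa n^{-\sigma})\big)
=O_P\big(k^{-1/2}(t^{-\sigma}+k^{\kappa+\sigma}n^{-2\sigma})\big).
\end{aligned}\tag{20}
$$

Choose $\kappa\in(\max_j\gamma_j,1/2)$ with $\kappa\ne\sigma$ and $\theta(\kappa+\sigma)<2\sigma$. This is possible because $\theta<\theta^*$. Potter's bounds verify the condition of Lemma 2(ii), and (20) gives $\sqrt k\,\eta_n\xrightarrow{P}0$. Both claims follow from Lemma 5. □

**Proof of Theorem 5(i).** By (11), $b_j(y)\le c_j\{(1+A)y\}^{\gamma_j}$ for all $y\ge1$. If $\bar\gamma\ne\sigma$, Lemma 2(ii) therefore applies uniformly over $\mathcal P$, with $\kappa=\bar\gamma$ and $\bar b_j=c_jt^{\gamma_j}$. Relation (20) becomes

$$
\eta_n=O_P\big(k^{-1/2}+n^{\bar\gamma+1/p-1}t^{1/p-\bar\gamma}\big).
$$

Since $t\sim n^\omega$, definition (14) shows that both terms are $O(t^{-\rho})$.

If $\bar\gamma=\sigma$, choose $\kappa\in(\sigma,1/2)$ with $(1-\omega)(\kappa+\sigma)<2\sigma$. Then (20) gives $\eta_n=O_P(k^{-1/2})=O_P(t^{-\rho})$. In both cases, Lemma 5 completes the proof. □

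**Proof of Theorem 5(ii).** Put $\alpha=1/\bar\gamma>p$, $N=n^\omega$, $\delta=N^{-\rho}$ and $M=N^{\bar\gamma}$. We use Le Cam's two point method; see Chapter 2 of Tsybakov [15]. It suffices to find, for all large $n$, distributions $P_+,P_-\in\mathcal P$ whose values of $\tau$ differ by at least a fixed multiple of $\delta$ and whose squared Hellinger distance is $O(1/n)$.

*Step 1: the distributions of the scores.* Let $V,J,\epsilon,\epsilon'$ be independent. Here $\Pr(V>x)=x^{-\alpha}$ for $x\ge1$, the variable $J$ is uniform on $\{0,1\}$, and $\epsilon,\epsilon'$ are symmetric signs. Define

$$
V'=V\exp\{-\delta\,\phi(\log(V/M))\},\qquad
\phi(u)=\begin{cases}u_+,&\tau=\gamma_1,\\ J\min\{u_+,1\},&\tau=\mathrm D^{(+,+)}.\end{cases}
$$

Each distribution below is an equal mixture of a bounded part and a main part. On the bounded part, $|\xi_1|\le1$ and $\xi_2=0$. On the main part, the pair $(\xi_1,\xi_2)$ equals $(\epsilon V,\epsilon'JV)$ under $P_+$. Under $P_-$, it equals either $(\epsilon V',\epsilon'JV')$ or $(\epsilon V',\epsilon'JV)$. By symmetry, $\tau$ does not depend on the signs of the FPCs.

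We check Assumptions 2–4 for these pairs, leaving the eigenvalues to Steps 2 and 3. Let $V^0=M^\delta V^{1-\delta}$ if $\tau=\gamma_1$, and let $V^0=e^{-\delta J}V$ otherwise. Then $M^\delta\to1$ and

$$
|\log(V'/V^0)|\le\delta\log_+(eM/V)\le K\delta(M/V)^{\alpha\rho}=KV^{-\alpha\rho}. \tag{21}
$$

In particular, $V'=V^0$ for $V\ge eM$, and $V'/V^0\to1$ uniformly as $n\to\infty$.

First replace $V'$ by $V^0$. Both tails are then exact powers beyond a fixed point, with constants $c_j$ bounded away from zero and infinity. On the main part, the normalized pair $\mathbf x^0$ in (12) is a function of $(\epsilon,\epsilon',J,V/t^{\bar\gamma})$ alone, and $\|\mathbf x^0\|\le K(1+V/t^{\bar\gamma})$. For a small constant $c>0$, we have $\|\mathbf x^0\|\le1/4$ when $V\le ct^{\bar\gamma}$. By the scaling property of the Pareto law, (11) and (12) hold with zero error for $t\ge t_0$, where $t_0$ does not depend on $n$. The same argument covers $P_+$.

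Now restore $V'$. Only the event $V>ct^{\bar\gamma}$ contributes to (11) and (12). On it, (21) changes each coordinate by a factor $1+O(t^{-\rho})$. This gives an error $O(t^{-\rho})$ in (11). It gives the same error in (12), because $t\,\mathrm E[\|\mathbf x^0\|;V>ct^{\bar\gamma}]\le K$. For $t\le t_0$, both inequalities hold once $A$ is large. Regular variation and (5) follow from $V'=V^0$ for large $V$.

Next we compare the values of $\tau$. In the first case, $\gamma_1$ equals $\bar\gamma$ under $P_+$ and $(1-\delta)\bar\gamma$ under $P_-$. In the second case, the standardized absolute scores in the far tail are $4V^\alpha(q,1)$ if $J=1$, and $4V^\alpha(1-q,0)$ if $J=0$. Here $q=1/2$ under $P_+$ and $q=1/(1+e^{\alpha\delta})$ under $P_-$. Therefore

$$
\mathrm D^{(+,+)}=\frac14\cdot\frac{q/\sqrt{1+q^2}}{\sqrt{1+q^2}+1-q}.
$$

The derivative in $q$ is positive at $1/2$. In both cases, the two values of $\tau$ thus differ by at least a fixed multiple of $\delta$.

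*Step 2: the case $\omega=1/(1+2\rho)$.* This is a perturbation of the type used in [7]. Let $e_1,e_2,e_3$ be orthonormal. On the bounded part, set $X=\epsilon e_1/2$. On the main part, set $X=V(\epsilon e_1+\epsilon'Je_2)$ under $P_+$, and replace $V$ by $V'$ under $P_-$.

The covariance operators are diagonal, with eigenvalues tending to $\mathrm EV^2/2+1/8$, $\mathrm EV^2/4$ and $0$. The $p$th moments are bounded because $\alpha>p$. Hence $P_\pm\in\mathcal P$.

The variables $V$ and $V'$ agree unless $V>M$, an event of probability $1/N$. Given this event and $J$, the variable $\log(V/M)$ is exponential. The map $u\mapsto u-\delta\phi(u)$ is a piecewise linear bijection of $(0,\infty)$ with slopes in $\{1-\delta,1\}$. The ratio $r(u)$ of the transformed density to the original one thus satisfies $|\sqrt{r(u)}-1|\le K\delta(1+u)$. The squared Hellinger distance is at most $K\delta^2/N=K/n$.

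*Step 3: the case $\omega=(1-1/p-\bar\gamma)/(\rho+1/p-\bar\gamma)$.* Here the two distributions will coincide outside an event of probability $1/(2n)$. Rare events are used to shift a mean in Devroye et al. [5]. We use one to rotate the first FPC, so that the same observed function has score $\epsilon V$ under $P_+$ and $\epsilon V'$ under $P_-$.

Put $s=n^{\bar\gamma+1/p-1}$, so that $s\to0$ and $\delta=sN^{1/p-\bar\gamma}$. Define

$$
v^\pm=\sqrt{1-s^2}\,e_1\pm se_3,\qquad u^\pm=\sqrt{1-s^2}\,e_3\mp se_1,
$$

$$
Y=\frac{V+V'}{2\sqrt{1-s^2}},\qquad Z=\frac{V-V'}{2s}.
$$

With $V^+=V$ and $V^-=V'$, we have $\langle Ye_1+Ze_3,v^\pm\rangle=V^\pm$. Since $0\le V-V'\le\delta V\log_+(V/M)$,

$$
\mathrm EZ^p\le K(\delta/s)^pM^p/N=K . \tag{22}
$$

As $\Pr(Z\ne0)\le1/N$ and $p>2$, it follows that $\mathrm EZ^2\to0$.

Under $P_\pm$, set

$$
X=\begin{cases}
\epsilon(e_1/2+\beta e_3)&\text{on the bounded part},\\
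\epsilon(Ye_1+Ze_3)+\epsilon'JVe_2&\text{on the main part, if }V\le n^{\bar\gamma},\\
\epsilon(V^\pm v^\pm+h_\pm u^\pm)+\epsilon'JVe_2&\text{on the main part, if }V>n^{\bar\gamma},
\end{cases}
$$

where $\beta=-2\,\mathrm E[YZ;\,V\le n^{\bar\gamma}]\to0$, and the constants $h_\pm$ are chosen below. Let $E$ be the event in the third line. The two constructions agree outside $E$, and $\Pr(E)=1/(2n)$. Their squared Hellinger distance is therefore at most $1/n$.

By the choice of $\beta$, we have $\mathrm E[\langle X,e_1\rangle\langle X,e_3\rangle;E^c]=0$. Consequently,

$$
\mathrm E[\langle X,v^\pm\rangle\langle X,u^\pm\rangle;E^c]
=\pm s\sqrt{1-s^2}\;\mathrm E[\langle X,e_3\rangle^2-\langle X,e_1\rangle^2;E^c]=O(s).
$$

The event $E$ contributes $h_\pm\mathrm E[V^\pm;E]$ to this covariance. Since $V^\pm\ge V^{1-\delta}$ and $\delta\log n\to0$, we have $\mathrm E[V^\pm;E]\ge cn^{\bar\gamma-1}$. We can therefore choose

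$$
h_\pm=O(sn^{1-\bar\gamma})=O(n^{1/p})
$$

so that the total covariance is exactly zero. Covariances with $\langle X,e_2\rangle$ vanish because of the independent sign $\epsilon'$.

Thus $v^\pm,e_2,u^\pm$ are eigenfunctions under $P_\pm$. Their eigenvalues tend to $\mathrm EV^2/2+1/8$, $\mathrm EV^2/4$ and $0$, respectively, where the last limit uses $\mathrm EZ^2\to0$, $\beta\to0$ and $h_\pm^2/n\to0$. The two leading scores therefore have the form described in Step 1, and the eigenvalue gaps are bounded below.

Finally, $X$ has mean zero by symmetry. Its $p$th moment is bounded, by (22), $\alpha>p$ and $|h_\pm|^p\Pr(E)=O(1)$. Hence $P_\pm\in\mathcal P$ for sufficiently large $A$, which completes the proof. □
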